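# Online Federated Learning Between Stationary and Adversarial Data

Claude

*Autonomous unpublished manuscript*

***Abstract*— In online federated learning, clients that hear from a server only every $\tau$ steps must predict well on their average loss. For Lipschitz losses, the known bounds on this collective regret are $O(\sqrt{\tau T})$ in the convex case and $O(\tau\log T)$ in the strongly convex case. We ask how the cost of sparse communication depends on how often the data change. If the horizon consists of $S\le T/\tau$ stationary phases, we prove that the dimension-free minimax regrets are**

$$\Theta\Big(\sqrt T+\tau\sqrt{S\log\tfrac{eT}{S\tau}}\Big)\qquad\text{and}\qquad\Theta\big(\log T+\tau\log(eS)\big).$$

**Our algorithm needs no smoothness, no similarity between clients, and no knowledge of the phases or their number. It also retains the earlier guarantees on every loss sequence. For stationary data and $r$ communication rounds, a schedule with growing gaps has optimal regret $\Theta(\sqrt T+T/r)$. Periodic communication therefore inflates the communication term by exactly the order $\sqrt{\log r}$.**

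## I. Introduction

Federated methods save communication by letting clients take many steps between contacts with a server [1]. Mitra, Hassani and Pappas [2] brought this architecture to online learning. Their *collective regret* evaluates each client's prediction on the losses of all clients. Their algorithm `FedOMD` has regret $O(\sqrt{\tau T})$ for convex losses and $O(\tau\log T)$ for strongly convex losses, where $T$ is the horizon and $\tau$ is the longest gap between synchronizations.

That work considers two data models, arbitrary and i.i.d., and uses the same regret bound in both. Many data streams lie between the two: they are stable for a while and then shift. This suggests a question. *Is the multiplicative dependence on $\tau$ caused by sparse communication itself, or by changes in the data?*

There are two obstacles to doing better. First, a client learns about its loss only at its own predictions, and those predictions are charged on the other clients' losses. Without smoothness, this makes local exploration costly to first order. Second, the fast methods for a fixed objective rely on a long memory, which an unannounced shift invalidates.

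**Contributions:** We determine the optimal regret, up to absolute constants, as a function of $T$, $\tau$ and the number $S$ of stationary phases. First, we give an algorithm, `FedCert`, that attains the two rates in the abstract without knowing $S$ (Theorems 1 and 2). For example, with $\tau=\sqrt T$ and a bounded number of shifts, the convex bound falls from $T^{3/4}$ to $\sqrt{T\log T}$. Second, we show that a nonperiodic schedule removes the logarithm for stationary data (Theorem 3). Third, we prove matching lower bounds for all randomized algorithms, even with messages of unlimited size (Theorem 4).

## II. Setting and Problem Formulation

Let $\mathcal X\subset\mathbb R^n$ be compact and convex, with diameter at most $D$. All norms are Euclidean. At step $t\in[T]$, client $i\in[m]$ predicts $x_{i,t}\in\mathcal X$ and then observes $g_{i,t}=\nabla l_{i,t}(x_{i,t})$. With $l_t=\frac1m\sum_i l_{i,t}$, the collective regret of [2] is

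$$R_T=\frac1m\sum_{t=1}^T\sum_{i=1}^m l_t(x_{i,t})-\min_{u\in\mathcal X}\sum_{t=1}^T l_t(u). \tag{1}$$

**Communication constraints:** A schedule $0=t_0<t_1<\dots<t_r=T$ is fixed in advance. Round $k$ consists of steps $t_{k-1}+1,\dots,t_k$ and has length $\tau_k$. Messages pass through the server only at the end of a round. We write $\tau=\max_k\tau_k$. The schedule is *periodic* if every round, except possibly the last, has length $\tau$.

**Definition 1.** *An environment has $S$ phases if the tuples $(l_{1,t},\dots,l_{m,t})$ are independent over $t$, and $[T]$ splits into at most $S$ intervals on each of which they are identically distributed.*

The losses within a tuple may have different laws and may be dependent. The case $S=1$ contains the statistical model of [2]. The case $S=T$ contains every fixed loss sequence.

**Connections to related settings:** For losses that change in every round, Wan et al. [3] prove lower bounds of order $T/\sqrt r$ and $T/r$ on the regret of an individual learner. Patel et al. [4] charge each client only for its own loss, and find that collaboration does not help under gradient feedback in the worst case.

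The closest work on (1) is by Sahu, Jawanpuria and Sharma [5], who allow time-varying distributions. They assume smooth expected losses and obtain an additive communication term of order $\tau^2$. In some regimes they also obtain a speedup in $m$, which we do not pursue. Salgia et al. [6] study cumulative regret for a fixed smooth, strongly convex objective.

For a fixed nonsmooth objective, the offline error $O(1/r+1/\sqrt T)$ is attained by Lan, Lee and Zhou [7] and by Scaman et al. [8]; see also the lower bounds in [9]. These results evaluate one output point. They do not charge for the points queried along the way, and they do not allow the objective to change.

**Problem:** We seek the smallest worst-case expected regret over environments with $S$ phases, uniformly in $n$ and $m$.

Tuning a constant step size $\eta$ in Euclidean `FedOMD` does not suffice, even for $S=1$. Take $\mathcal X=[-1,1]$, initial point $0$, and period $\tau\ge2$. If two clients both hold the loss $x$, the regret is $\Omega(\min\{T,1/\eta\})$. If they hold $(|x|\pm3x)/4$, with $|x|$ slightly smoothed, they separate symmetrically in every round and the regret is $\Omega(T\min\{1,\eta\tau\})$. One of these two quantities is $\Omega(\sqrt{\tau T})$.

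## III. Federated Learning with Regret Certificates

We describe the method for gradients of norm at most one; otherwise, divide them by their bound $L$. A bar denotes an average over clients.

The inner routine, `Track`, keeps two sequences at each client. The point $z_{i,t}$ explores, while the prediction $x_{i,t}$ is a weighted average of its past values. A multiplier $\lambda_{i,t}$ penalizes the disagreement between predictions at the last synchronization.

**Algorithm 1** `Track`$(w,\rho,\alpha)$

Count steps and rounds from the start of the call. Let $\mathcal Y=\{y\in\mathcal X:\|y-w\|\le\rho\}$. Initialize $z_{i,0}=x_{i,0}=c_1=w$ and $g_{i,0}=0$.

1. At step $t$ of round $k$, put $h=t_{k-1}$ and $\nu_t=\max_{j\le k}\tau_j$. Client $i$ computes

$$\lambda_{i,t}=\frac{h(h+1)}{2(t+1)\alpha\nu_t^2}\,(x_{i,h}-\bar x_h),$$

$$z_{i,t}=\operatorname*{argmin}_{z\in\mathcal Y}\Big\{\langle g_{i,t-1}+\lambda_{i,t},z\rangle+\frac{\|z-c_k\|^2}{2\alpha\tau_k}+\frac{\|z-z_{i,t-1}\|^2}{2\alpha}\Big\}, \tag{2}$$

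$$x_{i,t}=\frac{t-1}{t+1}x_{i,t-1}+\frac2{t+1}z_{i,t}. \tag{3}$$

2. Client $i$ predicts $x_{i,t}$ and receives $g_{i,t}$.

3. At the end $N=t_k$ of the round, the server broadcasts $\bar x_N$ and

$$c_{k+1}=\frac1{\tau_k}\sum_{t=h+1}^{N}\bar z_t,\qquad G_N=\sum_{t=1}^N\bar g_t,\qquad W_N=\frac1m\sum_{i=1}^m\sum_{t=1}^N\langle g_{i,t},\,x_{i,t}-2z_{i,t}+x_{i,N}\rangle .$$

Step (2) is one Euclidean projection. Each client uploads three vectors and one scalar per round, and the server only averages them.

The scalar $W_N$ serves as a certificate. If it is small, the regret is small, however the losses were generated. If the data are stationary, convexity makes it nonpositive up to sampling noise.

The outer method calls `Track` on small balls and monitors $W_N$. It first merges consecutive rounds, ignoring some synchronizations, so that all rounds have length in $[\tau,2\tau]$ except for a possibly shorter last one. Given a bound $H\ge\tau$ on its running time, define

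$$\chi(y)=y\log(e+1/y),\qquad B(s)=H+H\tau\,\chi(s\tau/H)=H+\tau^2s\log\Big(e+\frac H{s\tau}\Big). \tag{4}$$

**Algorithm 2** `FedCert`$(H,w,\{\eta_s\})$

Set $Z=0$. Set the *level* $s$ to the least positive integer $s_0$ with $B(s_0)\ge2H$. Repeat the following until time runs out.

1. Put $K=\lceil H/(s\tau)\rceil$, $\;\Gamma=\sqrt{2K\tau+8\tau^2\log(2eK)}$, and $\rho=400\eta_s\Gamma$.
2. Start a *block* by calling `Track`$(w,\rho,\rho/\Gamma)$.
3. After each round, compute the projection $w^+=\Pi_{\mathcal X}(w-\eta_sG_N)$. End the block with the first of these outcomes that applies:
   - an *alarm*, if $W_N>16\rho\Gamma$;
   - a *move*, if $\|w^+-w\|\ge\rho/2$;
   - a *timeout*, if the block has used $K$ rounds or time has run out.
4. Set $w\leftarrow w^+$. Increase $Z$ by one after an alarm, and decrease it by one otherwise. If $Z=s$, double $s$.

Several ingredients have precedents. The proximal term and multiplier in (2) follow primal-dual methods such as [7]. Querying gradients at running averages is due to [10], [11], and is used for smooth local SGD in [12]. The weights in (3) leave a summable surplus, as overdamped acceleration does [13]. An outer loop over small balls appears in offline optimization in [14].

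## IV. Regret Guarantees of FedCert

Throughout, $C$ and $c$ denote positive absolute constants, which we have not optimized.

**Assumption 1.** *Every $l_{i,t}$ is convex and differentiable, with $\|\nabla l_{i,t}\|\le L$ on $\mathcal X$.*

**Theorem 1.** *Let Assumption 1 hold, and run `FedCert` on any schedule with $H=T$ and $\eta_s=D/\sqrt{B(s)}$. On every loss sequence, $R_T\le CLD\sqrt{\tau T}$. If the environment has $S\le T/\tau$ phases, then*

$$\mathbb E R_T\le CLD\Big(\sqrt T+\tau\sqrt{S\log\tfrac{eT}{S\tau}}\Big). \tag{5}$$

*With probability at least $1-\delta$, $R_T$ satisfies the same bound with $S$ replaced by $\min\{S+\log(1/\delta),\,T/\tau\}$.*

For $\sigma$-strongly convex losses we use epochs, in the spirit of [15]. Epoch $j=0,1,\dots$ consists of $2^j$ merged rounds, with the last epoch truncated. Let $T_j$ be its number of steps. In epoch $0$, all clients predict one fixed point. In epoch $j\ge1$, they run `FedCert` afresh, starting from the average $w_j$ of all predictions made in epoch $j-1$. They use $H=2^{j+1}\tau$ and the same rate $\eta_s=L/(\sigma T_{j-1})$ at every level.

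**Theorem 2.** *Let Assumption 1 hold, and suppose every $l_{i,t}$ is $\sigma$-strongly convex. On every loss sequence, the epoch version satisfies $R_T\le C(L^2/\sigma)\,\tau\log(eT/\tau)$. If the environment has $S\le T/\tau$ phases, then*

$$\mathbb E R_T\le \frac{CL^2}{\sigma}\big(\log T+\tau\log(eS)\big). \tag{6}$$

The next result lets us choose the schedule.

**Theorem 3.** *Let Assumption 1 hold, let $S=1$, and let $r\le\sqrt T$. With the schedule $t_k=\lceil Tk^2/r^2\rceil$, one call of `Track` with $\rho=D$ and a step size depending only on $D,T,r$ achieves*

$$\mathbb E R_T\le LD\big(7\sqrt T+19\,T/r\big).$$

**Discussion:** At $S=T/\tau$, the bounds (5) and (6) recover the rates of [2] in the Euclidean setting. For bounded $S$, the cost of communication becomes additive and nearly linear in $\tau$. Shifts are also cheaper than one might expect. A shift can go unreported for a whole round, yet $S$ shifts cost about $\tau\sqrt S$ in (5) and $\tau\log S$ in (6), well below $\tau S$.

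The bounds also limit the analogy with delayed feedback drawn in [2]. In high dimension, a single learner whose gradients arrive $\tau$ steps late cannot beat $\sqrt{\tau T}$ on nonsmooth losses, even when they are i.i.d. This follows from the optimization lower bound in [16]. On stable data, sparse communication is thus much cheaper than delay.

## V. Optimality of FedCert

The lower bounds allow randomization and arbitrary messages. Each client may also observe the value of its loss at its prediction.

**Theorem 4.** *Fix $m\ge2$ and $T$, and let $n$ be sufficiently large. For every algorithm, each of the following bounds holds in some environment that satisfies Assumption 1.*

*(a) Let the schedule be periodic, let $1\le S\le T/\tau$, and let $\mathcal X$ be a ball of diameter $D$. With $S$ phases,*

$$\mathbb ER_T\ge cLD\Big(\sqrt T+\tau\sqrt{S\log\tfrac{eT}{S\tau}}\Big).$$

*(b) Let the schedule and $S$ be as in (a), and let $\mathcal X$ be a ball of radius $L/(4\sigma)$. With $S$ phases and $\sigma$-strongly convex losses,*

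$$\mathbb ER_T\ge \frac{cL^2}\sigma\big(\log T+\tau\log(eS)\big).$$

*(c) Let the schedule be arbitrary, with $r$ rounds, and let $\mathcal X$ be a ball of diameter $D$. With one phase, $\mathbb ER_T\ge cLD(\sqrt T+T/r)$.*

**Discussion:** All three expected regret bounds of Section IV are therefore tight. In particular, attaining regret $O(LD\sqrt T)$ on stationary data takes $\Theta(\sqrt T)$ rounds with a free schedule, and $\Theta(\sqrt{T\log T})$ rounds with a periodic one.

The communication terms are proved with deterministic losses, so they also hold if the clients' samples must be independent. The terms $\sqrt T$ and $\log T$ are the classical single-learner bounds, obtained by giving all clients the same sample.

## VI. Analysis

By scaling, we take $L=1$. We stack client vectors as $\mathbf a=(a_1,\dots,a_m)$ and use the inner product $\langle\mathbf a,\mathbf b\rangle=\frac1m\sum_i\langle a_i,b_i\rangle$ and its norm. A point $u$ is identified with $(u,\dots,u)$. The map $P\mathbf a=\mathbf a-\bar a$ is then an orthogonal projection.

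As in [2, Lemma 1], we separate each client's own loss from disagreement. The average of $\|x_{i,t}-x_{j,t}\|$ over all pairs is at most $\sqrt2\|P\mathbf x_t\|$. Hence, with $\sigma=0$ in the convex case,

$$\frac1m\sum_i l_t(x_{i,t})-l_t(u)\le\langle\mathbf g_t,\mathbf x_t-u\rangle+2\|P\mathbf x_t\|-\frac\sigma2\|\mathbf x_t-u\|^2. \tag{7}$$

For a set $J$ of steps, define

$$Q_J(u)=\sum_{t\in J}\big(\langle\mathbf g_t,\mathbf x_t-u\rangle+2\|P\mathbf x_t\|\big).$$

Our first lemma shows that $W_N$ controls this quantity without any statistical assumption.

**Lemma 1.** *In any call of `Track`, for every end $N$ of a round and every $u\in\mathcal Y$,*

$$Q_{[N]}(u)\le W_N+\frac{2\rho^2}\alpha+\alpha\Lambda_N,\qquad \Lambda_N=N+2\nu_N^2+2\sum_{t=\tau_1+1}^N\frac{\nu_t^2}{t}.$$

*Proof.* Put $\mu_k=1/(\alpha\tau_k)$ and $\beta_t=1/(\alpha\nu_t^2)$. The objective in (2) is $(\mu_k+1/\alpha)$-strongly convex, and $\bar\lambda_t=0$. Comparing its minimizer with $u$ and averaging over clients gives, for $t$ in round $k$,

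$$\begin{aligned}&\langle\mathbf g_{t-1},\mathbf z_t-u\rangle+\langle\boldsymbol\lambda_t,P\mathbf z_t\rangle+E_t\\&\qquad\le\frac{\|\mathbf z_{t-1}-u\|^2-\|\mathbf z_t-u\|^2-\|\mathbf z_t-\mathbf z_{t-1}\|^2}{2\alpha},\end{aligned}$$

where $E_t=\frac{\mu_k}2\big(\|\mathbf z_t-c_k\|^2+\|\mathbf z_t-u\|^2-\|c_k-u\|^2\big)$.

Sum over $t\le N$. Apply $\langle\mathbf g,\mathbf a\rangle\le\alpha/2+\|\mathbf a\|^2/(2\alpha)$ to $\langle\mathbf g_{t-1},\mathbf z_{t-1}-\mathbf z_t\rangle$ for $2\le t\le N$, and to $\langle\mathbf g_N,\mathbf z_N-u\rangle$. This yields

$$\sum_{t\le N}\big(\langle\mathbf g_t,\mathbf z_t-u\rangle+\langle\boldsymbol\lambda_t,P\mathbf z_t\rangle+E_t\big)\le\frac{\rho^2}{2\alpha}+\frac{\alpha N}2. \tag{8}$$

Let $I_k$ be the set of steps in round $k$. We have $\|\mathbf z_t-y\|^2=\|P\mathbf z_t\|^2+\|\bar z_t-y\|^2$ for every $y\in\mathbb R^n$. Jensen's inequality and the definition of $c_{k+1}$ therefore give

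$$\sum_{t\in I_k}E_t\ge\mu_k\sum_{t\in I_k}\|P\mathbf z_t\|^2+\frac{\|c_{k+1}-u\|^2-\|c_k-u\|^2}{2\alpha}. \tag{9}$$

Next, put $\mathbf e_t=\frac t2P\mathbf x_t$. By (3), for $t\in I_k$,

$$\mathbf e_t=\frac1{t+1}\sum_{j\le t}jP\mathbf z_j,\qquad \boldsymbol\lambda_t=\frac{\beta_t}{t+1}\sum_{j\le t_{k-1}}jP\mathbf z_j .$$

Thus $\|\beta_t\mathbf e_t-\boldsymbol\lambda_t\|\le\beta_t\sum_{j\in I_k}\|P\mathbf z_j\|$. Since $\beta_t\tau_k\le\mu_k$, the Cauchy–Schwarz inequality gives

$$\sum_{t\in I_k}\langle\boldsymbol\lambda_t,P\mathbf z_t\rangle\ge\sum_{t\in I_k}\beta_t\langle\mathbf e_t,P\mathbf z_t\rangle-\mu_k\sum_{t\in I_k}\|P\mathbf z_t\|^2. \tag{10}$$

The last term is the cost of using a stale multiplier, and (9) cancels it.

Equation (3) also gives $P\mathbf z_t=\mathbf e_t-\mathbf e_{t-1}+\frac12P\mathbf x_t$. Hence

$$\langle\mathbf e_t,P\mathbf z_t\rangle\ge\tfrac12\big(\|\mathbf e_t\|^2-\|\mathbf e_{t-1}\|^2\big)+\tfrac t4\|P\mathbf x_t\|^2.$$

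The sequence $\beta_t$ is nonincreasing and $\mathbf e_0=0$. Combining the last display with (8)–(10), we obtain for every $u\in\mathcal Y$

$$\sum_{t\le N}\langle\mathbf g_t,\mathbf z_t-u\rangle\le\frac{\rho^2}\alpha+\frac{\alpha N}2-\frac{\beta_N}2\|\mathbf e_N\|^2-\sum_{t\le N}\frac{\beta_tt}4\|P\mathbf x_t\|^2. \tag{11}$$

Now decompose

$$\mathbf x_t-u=(\mathbf x_t-2\mathbf z_t+\mathbf x_N)+(\mathbf z_t-u)+(\mathbf z_t-\bar x_N)-P\mathbf x_N.$$

Apply (11) at $u$ and at $\bar x_N\in\mathcal Y$. Since $N\|P\mathbf x_N\|=2\|\mathbf e_N\|$,

$$\begin{aligned}Q_{[N]}(u)\le{}& W_N+\frac{2\rho^2}\alpha+\alpha N+\big(2\|\mathbf e_N\|-\beta_N\|\mathbf e_N\|^2\big)\\&+\sum_{t\le N}\Big(2\|P\mathbf x_t\|-\frac{\beta_tt}2\|P\mathbf x_t\|^2\Big).\end{aligned}$$

The first bracket is at most $\alpha\nu_N^2$. The $t$-th summand is at most $2\alpha\nu_t^2/t$, and we use this bound for $t>\tau_1$.

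In the first round, $\boldsymbol\lambda_t=0$ and $c_1=w$. Nonexpansiveness of the projection in (2) gives $\|z_{i,t}-w\|\le\|z_{i,t-1}-w\|+\alpha\|g_{i,t-1}\|$. Hence $\|P\mathbf x_t\|\le\alpha(t-1)$, and the first $\tau_1$ summands total at most $\alpha\tau_1^2\le\alpha\nu_N^2$. ∎

Stationarity enters only through the next lemma.

**Lemma 2.** *Suppose the first $N^*$ steps of a call of `Track` lie in one phase. Conditionally on the history before the call, $\mathbb EW_{N^*}\le4\rho\sqrt{N^*}$, and for every $\theta>0$,*

$$\mathbb P\Big(\max_{N\le N^*}W_N>\theta\Big)\le\frac{4\rho\sqrt{N^*}}\theta .$$

*Proof.* Let $F(\mathbf x)=\frac1m\sum_i\mathbb E[l_{i,t}(x_i)-l_{i,t}(w)]$, which is the same convex function throughout the phase. Let $\mathbf h_t$ be the conditional mean of $\mathbf g_t$ given the steps before $t$. Those steps determine $\mathbf x_t$ and $\mathbf z_t$, so $\mathbf h_t$ is a subgradient of $F$ at $\mathbf x_t$.

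By (3), $2(\mathbf x_t-\mathbf z_t)=(t-1)(\mathbf x_{t-1}-\mathbf x_t)$. Therefore

$$\begin{aligned}2\sum_{t\le N}\langle\mathbf h_t,\mathbf x_t-\mathbf z_t\rangle&\le\sum_{t\le N}(t-1)\big(F(\mathbf x_{t-1})-F(\mathbf x_t)\big)\\&=\sum_{t\le N}\big(F(\mathbf x_t)-F(\mathbf x_N)\big)\le\sum_{t\le N}\langle\mathbf h_t,\mathbf x_t-\mathbf x_N\rangle.\end{aligned}$$

Equivalently, $\sum_{t\le N}\langle\mathbf h_t,\mathbf x_t-2\mathbf z_t+\mathbf x_N\rangle\le0$. With $\boldsymbol\xi_t=\mathbf g_t-\mathbf h_t$, it follows that

$$W_N\le\Big|\sum_{t\le N}\langle\boldsymbol\xi_t,\mathbf x_t-2\mathbf z_t+w\rangle\Big|+\rho\,\Big\|\sum_{t\le N}\boldsymbol\xi_t\Big\|.$$

Both sums are martingales, so the right side is a nonnegative submartingale. Its mean is at most $4\rho\sqrt N$, because $\mathbb E\|\boldsymbol\xi_t\|^2\le1$ and $\|\mathbf x_t-2\mathbf z_t+w\|\le3\rho$. Doob's maximal inequality completes the proof. ∎

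We turn to the outer method. The main point is that a move has negative cost, which pays for an alarm.

**Lemma 3.** *Let $J$ be the set of steps that `FedCert` spends at level $s$. Let $w_{\rm in}$ and $w_{\rm out}$ be its centers before and after these steps. For every $u\in\mathcal X$,*

$$Q_J(u)\le\frac{\|u-w_{\rm in}\|^2-\|u-w_{\rm out}\|^2}{2\eta_s}+C\eta_sB(s).$$

*Proof.* Consider one block, and write $\eta=\eta_s$. It has at most $2K\tau$ steps, and $\nu_t\le2\tau\le\Gamma$. Its first round has length at least $\tau$, unless that is its only round. Thus $\Lambda_N\le\Gamma^2$.

At the end of any round without an alarm, Lemma 1 gives $Q_{[N]}(y)\le19\rho\Gamma$ for all $y\in\mathcal Y$. A single round adds at most $4\rho\cdot2\tau\le4\rho\Gamma$. So when the block ends, whatever its outcome,

$$Q_{[N]}(y)\le25\rho\Gamma\qquad\text{for all }y\in\mathcal Y. \tag{12}$$

Before the final round of the block, $w^+$ was within $\rho/2$ of $w$. One round moves it by at most $2\eta\tau\le\rho/2$. Hence the final $w^+$ lies in $\mathcal Y$.

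For $u\in\mathcal X$, we have $Q_{[N]}(u)=Q_{[N]}(w^+)+\langle G_N,w^+-u\rangle$. By (12) and the optimality condition for the projection,

$$Q_{[N]}(u)\le\frac{\|u-w\|^2-\|u-w^+\|^2}{2\eta}+\Big(25\rho\Gamma-\frac{\|w^+-w\|^2}{2\eta}\Big). \tag{13}$$

The bracket is at most $25\rho\Gamma=10^4\eta\Gamma^2$. For a move it is at most $-10^4\eta\Gamma^2$, since $\rho^2/(8\eta)=50\rho\Gamma$.

Let $n_a,n_m,n_o$ count the alarms, moves and timeouts at level $s$. The counter $Z$ starts the level nonnegative and ends it at most $s$, so $n_a-n_m-n_o\le s$. Every timeout, except possibly one at the end of the run, lasts at least $K\tau\ge H/s$ steps. Thus $n_o\le s+1$, and $n_a+n_o-n_m\le5s$.

Summing (13) over the blocks leaves a remainder of at most $5\cdot10^4\eta s\Gamma^2$. Finally, $K\le1+H/(s\tau)$ implies $s\Gamma^2\le CB(s)$. ∎

**Lemma 4.** *Let $A$ be one plus the largest value taken by $Z$ in a run of `FedCert`. For $p\in\{1/2,1\}$, the sum over the levels used satisfies*

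$$\sum_sB(s)^p\le C\,B(A)^p.$$

*In an environment with $S$ phases, $\mathbb EA\le2S$, and $A\le2S+\log(1/\delta)$ with probability at least $1-\delta$.*

*Proof.* The function $\chi$ is the perspective of a concave function, so it is concave. It is also increasing, with $\chi(0^+)=0$. The same holds for $\phi=B-H$. Moreover, $\phi(2^{-j}s)\le(1+j)2^{-j}\phi(s)$.

Every level has $B(s)\le2\phi(s)$, by the choice of $s_0$. Hence the sum is at most $CB(s^*)^p$, where $s^*$ is the last level used. There are three cases:

- If $s^*>s_0$, then $s^*\le2A$, so $B(s^*)\le2B(A)$.
- If $s^*=s_0\ge2$, then $\phi(s_0)\le2\phi(s_0-1)<2H$, so $B(s^*)\le3B(A)$.
- If $s^*=1$, then $B(s^*)\le B(A)$.

This proves the first claim.

Call an alarm *false* if its block lies within one phase. Condition on the history before a block, and continue its call of `Track` until the current phase or the $K$-th round ends. This takes $N^*\le2K\tau\le\Gamma^2$ steps. By Lemma 2, a false alarm has conditional probability at most $1/4$.

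Let $Z'$ start at zero, increase by one at each false alarm, and decrease by one after every other block. Then $3^{Z'}$ is a nonnegative supermartingale. Therefore $\mathbb P(\max Z'\ge a)\le3^{-a}$ for all $a\geq 0$, and $\mathbb E\max Z'\le1/2$. At most $S-1$ blocks meet more than one phase, so $Z\le Z'+2(S-1)$. Both remaining claims follow. ∎

*Proof.* (**Theorem 1**) With $\eta_s=D/\sqrt{B(s)}$, Lemma 3 bounds the contribution of level $s$ by $CD\sqrt{B(s)}$, simultaneously for all $u$. By (7) and Lemma 4, every loss sequence satisfies

$$R_T\le CD\sqrt{B(A)}. \tag{14}$$

There are at most $T/\tau+1$ blocks, so $A\le3T/\tau$ and $B(A)\le C\tau T$. This gives the worst-case bound. Since $\sqrt B$ is concave and increasing, Jensen's inequality gives $\mathbb ER_T\le CD\sqrt{B(2S)}$, which implies (5). The high-probability claim follows from (14) and the tail bound on $A$. ∎

*Proof.* (**Theorem 2**) Strong convexity and the gradient bound imply that $\mathcal X$ has diameter at most $2/\sigma$. Let $J_j$ be the set of steps in epoch $j$. Then $Q_{J_0}(u)\le4\tau/\sigma$.

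For $j\ge1$, the rate is the same at all levels, so the distances in Lemma 3 telescope. Let $A_j$ be the variable of Lemma 4 for this epoch. Since $T_{j-1}\ge2^{j-1}\tau=H/4$, that lemma and (4) give

$$Q_{J_j}(u)\le\frac{\sigma T_{j-1}}2\|u-w_j\|^2+\frac C\sigma\Big(1+\tau\chi\big(A_j/2^{j+1}\big)\Big).$$

By Jensen's inequality, the first term is at most $\frac\sigma2\sum_{t\in J_{j-1}}\|\mathbf x_t-u\|^2$. The negative terms of (7) from epoch $j-1$ cancel it. Hence

$$R_T\le\frac{4\tau}\sigma+\frac C\sigma\sum_{j\ge1}\Big(1+\tau\chi\big(A_j/2^{j+1}\big)\Big),$$

where the sum has at most $\log_2(T/\tau+1)$ terms.

We always have $A_j\le2^{j+1}$, which proves the worst-case bound. With $S$ phases, concavity gives $\mathbb E\chi(A_j/2^{j+1})\le\chi(\min\{1,S2^{-j}\})$. These quantities sum to at most $C\log(eS)$, proving (6). ∎

*Proof.* (**Theorem 3**) Put $a=T/r^2\ge1$. Then $1\le\tau_k\le2ak$. For $t$ in round $k\ge2$, we have $t\ge ak^2/4$, so $\nu_t^2/t\le16a$. Also $\nu_T\le2T/r$. Hence $\Lambda_T\le T+40T^2/r^2$.

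Take $\alpha=D/\sqrt{\Lambda_T}$. Since $\mathcal Y=\mathcal X$, inequality (7) and Lemmas 1 and 2 give $\mathbb ER_T\le4D\sqrt T+3D\sqrt{\Lambda_T}$. This implies the claim. ∎

For the lower bounds, we use chains shared between two groups of clients [9] and hide their directions by a random rotation [17]. Our weights are chosen so that one instance is costly at all time scales.

Let $\mathcal X$ be the ball of radius $\varrho$ about the origin. Split the clients into two groups, each of size at least $m/3$. One group is *active* in odd rounds and the other in even rounds. Draw uniformly random orthonormal vectors $v_1,\dots,v_M$. For $t$ in round $k$, put $d(i,t)=\min\{k,M\}$ if client $i$ is active, and $d(i,t)=\min\{k-1,M\}$ otherwise. Given $\epsilon>0$, call $x$ *$(i,t)$-blind* if $|\langle x,v_j\rangle|\le\epsilon$ for all $j>d(i,t)$.

**Lemma 5.** *Suppose that, at $(i,t)$-blind points $x$, the value and gradient of $l_{i,t}$ agree with a fixed measurable function of $(x,v_1,\dots,v_{d(i,t)})$. If $n\ge M+2mTM\varrho^2/\epsilon^2$, then with probability at least $1/2$, every prediction $x_{i,t}$ is $(i,t)$-blind.*

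*Proof.* Run the algorithm with those fixed functions supplying the feedback at all points. By induction, $x_{i,t}$ in this run depends only on the random seed and $v_1,\dots,v_{d(i,t)}$.

Given these, each later $v_j$ is uniform on the unit sphere of a subspace of dimension at least $n-M$. Thus $\mathbb E\langle x_{i,t},v_j\rangle^2\le\varrho^2/(n-M)$. By Markov's inequality and a union bound, all predictions in this run are blind with probability at least $1/2$. On that event, the run coincides with the true one. ∎

*Proof.* (**Theorem 4**) It suffices to prove each of the two terms in a bound separately. It also suffices to use a randomly chosen environment, since some realization is at least as bad as the average.

A parameter $\zeta>0$ will make the losses differentiable. For given predictions, evaluating the losses at $\zeta=0$ changes the regret by at most $\zeta T$. We therefore compute values at $\zeta=0$ and take $\zeta$ sufficiently small.

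*The basic chain.* Fix $b_1>\dots>b_K>0$, and define

$$a_0=0,\qquad a_j(x)=b_j-\langle x,v_j\rangle,\qquad q_j(x)=\big(a_j(x)-a_{j-1}(x)\big)_+ .$$

Assign link $j$ to the group active in round $j$. Each client holds the fixed loss

$$\frac1{\sqrt2}\Big(\zeta^2+\sum_{j\text{ assigned to its group}}q_j(x)^2\Big)^{1/2}.$$

This loss is convex and differentiable. It is $1$-Lipschitz, because the gradients of the affine functions $a_j-a_{j-1}$ within one group are orthogonal and have norm at most $\sqrt2$. At $\zeta=0$, all losses are nonnegative and vanish at $\sum_jb_jv_j$.

Choose $2\epsilon$ smaller than $b_K$ and all gaps $b_{j-1}-b_j$. In round $k$, a client's links beyond $d(i,t)$ are $k+2,k+4,\dots$ if it is active, and $k+1,k+3,\dots$ otherwise. These links involve only directions beyond $d(i,t)$, so they vanish in a neighborhood of every blind point. Thus Lemma 5 applies.

On its event, an inactive client in round $k\le K$ predicts a point with $\sum_{j\le k}q_j\ge a_k\ge b_k/2$. Hence $\|q\|\ge b_k/(2\sqrt k)$. The global loss at that point is at least $\|q\|/(3\sqrt2)$, and at least a third of the clients are inactive. Each step of round $k$ therefore has expected collective loss at least

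$$\frac{b_k}{52\sqrt k}. \tag{15}$$

*The communication term in (a).* Put $\varrho=D/2$, $K=\lfloor T/(S\tau)\rfloor$, and $h_K=\sum_{k\le K}1/k$. Use $S$ consecutive chains, each for $K$ rounds and each on the next $K$ of the $M=SK$ directions. Link $j$ of a chain belongs to the group active in that chain's $j$-th round. Keep the last chain until time $T$. In every chain, take

$$b_k=\frac{\varrho}{\sqrt{S\,h_K\,k}}.$$

The sum of the chains' zeros has norm $\varrho$, and every loss vanishes there. Summing (15) gives

$$\mathbb ER_T\ge\frac{S\tau}{52}\sum_{k\le K}\frac{b_k}{\sqrt k}=\frac{\varrho\tau}{52}\sqrt{Sh_K}.$$

Finally, $h_K\ge\max\{1,\log(K+1)\}\ge\frac12\log\frac{eT}{S\tau}$.

*The communication term in (c).* Use one chain with $K=M=r$, $\varrho=D/2$, and $b_k=\frac{\varrho}{\sqrt r}(1-\frac k{2r})$. Its zero lies in $\mathcal X$. By (15), every step costs at least $\varrho/(104r)$.

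*The communication term in (b).* Let $\varrho=1/(4\sigma)$, $M=S$, and $b_k=1/(144\sigma k)$. Put $p_k=\sum_{j\le k}b_jv_j\in\mathcal X$, with $p_0=0$. In round $k\le S$, every client holds $\frac\sigma2\|x-p_{k-1}\|^2$, and active clients hold the additional term

$$\tfrac12\big(\zeta^2+(b_k-\langle x,v_k\rangle)_+^2\big)^{1/2}.$$

Keep the losses of round $S$ until time $T$. These losses are $\sigma$-strongly convex, with gradients of norm at most $2\sigma\varrho+1/2=1$.

Lemma 5 applies with $\epsilon=b_S/2$. On its event, inactive clients in round $k$ have $\langle x_{i,t},v_k\rangle\le b_k/2$. Each step of round $k\le S$ therefore has expected collective loss at least $b_k/72$. The comparator $p_S$ pays only

$$\frac\sigma2\sum_{j=k}^Sb_j^2\le\frac{b_k}{144}.$$

Since $\sigma b_S\le1/6$, the point $p_S$ minimizes the global loss of round $S$ at $\zeta=0$. Later steps thus contribute nonnegative regret against it. Hence $\mathbb ER_T\ge\frac\tau{144}\sum_{k\le S}b_k\ge c\tau\log(eS)/\sigma$.

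*The single-learner terms.* Fix a unit vector $v$. For (a) and (c), give all clients the loss $\varepsilon_t\langle v,x\rangle$, with independent uniform signs $\varepsilon_t$. Then $\mathbb ER_T=\varrho\,\mathbb E|\sum_t\varepsilon_t|\ge cD\sqrt T$.

For (b), draw $\theta$ uniformly from $[0,1]$. Give all clients the loss $\frac\sigma2\|x-\varrho Y_tv\|^2$, where the $Y_t$ are i.i.d. Bernoulli$(\theta)$. The Bayes squared error for estimating $\theta$ from $t-1$ samples is $1/(6(t+1))$. Against the comparator $\varrho\theta v$, step $t$ therefore costs at least $\sigma\varrho^2/(12(t+1))$ in expectation. The sum is at least $c(\log T)/\sigma$. ∎

## VII. Conclusion

We determined the dimension-free cost of sparse communication for every number of stationary phases. Beyond the single-learner regret, it is of order $\tau\sqrt{S\log(eT/(S\tau))}$ for convex losses and $\tau\log(eS)$ for strongly convex losses. The rate $\sqrt{\tau T}$ corresponds to data that change about as often as the clients communicate. Our upper bounds use Euclidean geometry, and our lower bounds use high dimension. The corresponding rates for other norms, for fixed dimension, and for gradual drift are not settled here.
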